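# The cost of calibration for uncertainty aware versions of CG

Claude

*Autonomous unpublished manuscript*

**Abstract.** BayesCG under the Krylov prior uses a few extra iterations to attach to a Conjugate Gradient (CG) iterate an explicit posterior, one that can be sampled without further access to the matrix. We determine how many matrix-vector products any randomized solver needs before such samples are distributed like its true error. The solution is drawn from the identity prior or the inverse prior, and the dimension $n$ tends to infinity.

First, let the explicit posterior be Gaussian and centred at the $m$th CG iterate. On Wishart matrices, with $m$ and the limiting condition number fixed, it takes $(1-o(1))n$ products to reproduce the distribution of the $A$-norm error together with the size of the error in finitely many other norms.

Second, let the centre and the explicit posterior be arbitrary, and let the spectrum lie in a fixed interval $[1,\kappa]$. For sufficiently small accuracies $\varepsilon$ with $\ln(1/\varepsilon)=n^{o(1)}$, calibration to a small constant in total variation costs $(1+o(1))\ln n/(4\ln(1/\rho))$ products beyond the Chebyshev iteration count, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Both bounds are attained.

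## 1. Introduction

Consider a linear system

$$Ax_*=b,$$

whose coefficient matrix $A\in\mathbb R^{n\times n}$ is symmetric positive definite and available only through matrix-vector products. The Conjugate Gradient method (CG) [13] is almost always stopped at an iterate $x_m\ne x_*$. A probabilistic linear solver reports the remaining error as a *posterior distribution*, from which later stages of a computational pipeline can draw samples [6, 12].

Reid, Ipsen, Cockayne and Oates [15] designed such a solver, BayesCG under the Krylov prior. It has three attractive features. The posterior is Gaussian with mean $x_m$. The covariance is stored in factored form, so samples need no further products. And the covariance costs only $d$ extra iterations, called the *delay*. The design principle is that a sample $X$ should lie as far from $x_m$ as the solution does, and the untruncated posterior satisfies [15, Section 3.3]

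$$\mathbb E\|X-x_m\|_A^2=\|x_*-x_m\|_A^2. \tag{1.1}$$

The natural improvement of (1.1) is *calibration*: when $x_*$ is drawn from a prior, $X-x_m$ should be distributed like $x_*-x_m$. We ask which of the three features can survive this improvement, and at what price.

The Krylov posterior itself is not calibrated [16]. Vyas, Hegde and Cockayne [19] randomize its mean, and prove calibration results when the extra iterations are run to completion. Probabilistic versions of affine iterative methods are calibrated [5, 11], but their covariances are implicit, and each sample takes another run of the iteration. Other proposals supplement a low-rank covariance with an isotropic term [10, 20]. In [11, Section 2.3] the situation is described as a trade-off between calibration and convergence. However, the negative results known to us all concern specific solvers.

Lower bounds against all randomized algorithms exist for other tasks. In high dimension and with condition number $\kappa$, solving to accuracy $\varepsilon$ takes $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ products [8, 17], and sampling from $\mathcal N(0,A^{-1})$ takes $\Omega(\sqrt\kappa\ln n)$ products [4]. We build on the techniques of these papers. Their bounds do not settle our question, because a probabilistic solver chooses its own posterior, and because the identity prior can be sampled for free.

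### 1.1. Contributions and outline

After defining solvers and calibration (section 2), we prove two groups of results. Both concern the identity and inverse priors, with $\kappa$ fixed and $n\to\infty$.

1. **Gaussian posteriors centred at a CG iterate (section 3).** Fix $m$, and let $A$ be a Wishart matrix. If an explicit covariance is computed from $o(n)$ products, then two norms of a single sample distinguish it from a true error with probability tending to one (Theorem 3.3). A weak distributional form of (1.1) requires $(1-o(1))n$ products, while $n$ products suffice (Theorem 3.4). Thus no method is asymptotically cheaper than reading the whole matrix.

2. **Posteriors with arbitrary centres (section 4).** Let the spectrum lie in $[1,\kappa]$, and set
$$m_\varepsilon\equiv\frac{\ln(1/\varepsilon)}{\ln(1/\rho)},\qquad d_n\equiv\frac{\ln n}{4\ln(1/\rho)},\qquad \rho\equiv\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.2}$$
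For sufficiently small $\varepsilon$ with $\ln(1/\varepsilon)=n^{o(1)}$, an explicit posterior that is calibrated to a small constant in total variation costs $m_\varepsilon+(1+o(1))d_n$ products (Corollary 4.5). For large $\kappa$, this optimal delay is about $\frac18\sqrt\kappa\ln n$. Under the inverse prior, a single sample already costs as much. Under the identity prior, $k$ samples cost essentially $\min\{(k+1)m_\varepsilon,\ m_\varepsilon+d_n\}$.

Technical proofs and cited results are collected in Appendices A and B.

### 1.2. Notation

We write $\|x\|_B^2=x^TBx$, and $\|\cdot\|_F$ for the Frobenius norm. The Loewner order is $\preceq$, the canonical vectors are $e_0,e_1,\dots$, and $B_{\mathcal I}$ is the principal submatrix of $B$ with index set $\mathcal I$. The Chebyshev polynomials of the first and second kind are $\mathsf T_j$ and $\mathsf U_j$. Convergence in distribution is denoted by $\Rightarrow$, and orders in probability by $O_P$ and $o_P$. Throughout, $\kappa>1$, the number $\rho$ is as in (1.2), and arithmetic is exact.

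## 2. Solvers and calibration

We specify the model of computation (Definition 2.1) and the notion of calibration (Definition 2.2). The initial guess is zero, and the solution is random,

$$X_*\sim\mathcal N(0,A^{-s}),\qquad b=AX_*,\qquad s\in\{0,1\}.$$

Here $s=0$ is the *identity prior* and $s=1$ the *inverse prior* [15, Section 2.3].

**Definition 2.1.** A *solver with budget $q$* receives $b$ and computes at most $q$ products of $A$ with adaptively chosen vectors. It may use independent random numbers and unlimited other computation. It returns a *centre* $\hat x$ and *samples* $X_1,\dots,X_k$, where $k\ge1$. The true error and the sampled errors are

$$E_0\equiv X_*-\hat x,\qquad E_j\equiv X_j-\hat x,\quad 1\le j\le k.$$

The solver has an *explicit posterior* if the samples are independent draws from a distribution determined by $b$, the products and the random numbers. In that case every $k$ is available with the same budget.

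We abbreviate $t\equiv q+1$. The practical algorithm in [15, Section 3.4] has an explicit posterior and budget $m+d$.

**Definition 2.2.** A solver is *$\delta$-calibrated* for $A$ if, for each $1\le j\le k$, interchanging $E_0$ and $E_j$ changes the distribution of $(E_0,\dots,E_k)$ by at most $\delta$ in total variation.

**Remark 2.3.** The strict notion of calibration in [5] and [16, Definition 17] requires that the covariance $\Sigma$ not depend on $b$, and that $E_0\sim\mathcal N(0,\Sigma)$ given $\Sigma$. It implies $0$-calibration for every $k$, so our lower bounds apply to it. Definition 2.2 also admits non-Gaussian posteriors and covariances that depend on $b$. Exchangeability of the truth with the samples is the idea behind simulation-based calibration [18].

## 3. Gaussian posteriors centred at CG iterates

We describe the CG error on Wishart matrices (section 3.1), and then derive lower bounds for budgets $o(n)$ (section 3.2) and for budgets proportional to $n$ (section 3.3).

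Throughout this section, $\kappa$ and $m\ge1$ are fixed and $n\to\infty$. The matrix is

$$A=G^TG,\qquad G\in\mathbb R^{\nu\times n},\qquad \nu=\lceil n/\rho^2\rceil,$$

where $G$ has independent $\mathcal N(0,1/\nu)$ entries. Its condition number tends to $\kappa$, and its spectral distribution tends to the Marchenko–Pastur law $\mu$ (Lemma B.1).

The solver has budget $q=q(n)$ and an explicit posterior $\mathcal N(x_m,\Sigma)$, where $x_m$ is the $m$th CG iterate. The covariance $\Sigma$ may have any rank and structure. Probabilities include the randomness of $A$.

### 3.1. The CG error and the unexplored part of the matrix

Let $p$ minimize $\int\lambda^{1-s}p^2\,d\mu$ among polynomials of degree at most $m$ with $p(0)=1$. It is an orthogonal polynomial for $\lambda^{2-s}d\mu$, so its degree is exactly $m$. Define

$$h(\lambda)\equiv\lambda^{1-s}p(\lambda)^2,\qquad \bar h\equiv\int h\,d\mu,\qquad v\equiv\int h^2\,d\mu,\qquad \beta\equiv\int(\lambda^{-1}-1)\,h\,d\mu.$$

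Concentration and Gaussian fluctuations of CG on such matrices are known [7, 14]. We need the following version.

**Lemma 3.1.** *We have $\beta>0$. For every integer $j\ge0$,*

$$\frac1n\|E_0\|_{A^j}^2\to\int\lambda^{j-1}h\,d\mu\ \text{ in probability},\qquad\text{and}\qquad \frac{\|E_0\|_A^2-n\bar h}{\sqrt n}\Rightarrow\mathcal N(0,2v).$$

*Both limits also hold with $p(A)X_*$ in place of $E_0$.*

*Proof.* See Appendix A. ∎

The next lemma is the standard conditioning argument for Gaussian matrices; compare [2].

**Lemma 3.2.** *Let $t<n$. The run of the solver can be realized so that, for some $\sigma$-field $\mathcal F$,*

$$G=G_0+UHV^T,\qquad H=U^TGV\in\mathbb R^{(\nu-t)\times(n-t)}.$$

*Here $\Sigma,G_0,U,V$ are $\mathcal F$-measurable, $U$ and $V$ have orthonormal columns, and given $\mathcal F$ the entries of $H$ are independent $\mathcal N(0,1/\nu)$.*

*Proof.* For $s=0$ write $b=G^T(GX_*)$. For $s=1$ generate $b=G^T\xi$ with an independent $\xi\sim\mathcal N(0,I_\nu)$, so that $X_*=A^{-1}b$ has the required distribution. In both cases the run uses at most $t$ products with $G$ and $t$ products with $G^T$. Add products until the input vectors on each side span exactly $t$ dimensions.

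Let $\mathcal F$ be generated by all these products, the solver's random numbers, and $X_*$ or $\xi$, respectively. Let $V$ and $U$ span the orthogonal complements of the inputs. After an orthogonal change of basis determined by the past, each product in a new direction reveals one column or row of the unexplored block. By induction, the remaining entries stay independent Gaussians. ∎

### 3.2. Budgets of order $o(n)$

The squared $A$-norm of the true error fluctuates on the scale $\sqrt n$. We show that samples with a realistic Euclidean norm must fluctuate on the scale $n/\sqrt t$.

**Theorem 3.3.** *In the setting of this section, let $q=o(n)$. Choose $a_n$ with $a_n/\sqrt n\to\infty$ and $a_n=o(n/\sqrt t)$, and set*

$$\mathcal S\equiv\Big\{e\in\mathbb R^n:\ \|e\|_2^2-\|e\|_A^2\ge\beta n/2,\quad \big|\|e\|_A^2-n\bar h\big|\le a_n\Big\}.$$

*Then $\mathbb P(E_0\in\mathcal S)\to1$ and $\mathbb P(E_1\in\mathcal S)\to0$. Hence the total variation distance between the distributions of $(\|E_0\|_2,\|E_0\|_A)$ and $(\|E_1\|_2,\|E_1\|_A)$ tends to one.*

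*Proof.* The claim for $E_0$ follows from Lemma 3.1. For $E_1$, we show that the first condition in $\mathcal S$ fails if $\|\Sigma\|_F$ is small, and the second fails if it is large. Choose $f_n$ with $a_n=o(f_n)$ and $f_n=o(n/\sqrt t)$.

*Small covariances.* With Lemma 3.2, put $A'\equiv VH^THV^T$. The matrix

$$A-A'=(A-VV^TAVV^T)+VV^TG^T(I-UU^T)GVV^T$$

has rank at most $3t$. Its norm is at most $\|A\|_2$, because $A$ and $A'$ are positive semi-definite and $\|A'\|_2\le\|A\|_2$.

Next, $\bar A\equiv\mathbb E[A'\mid\mathcal F]=(1-t/\nu)VV^T$ satisfies

$$\|I-\bar A\|_F^2=t+(n-t)t^2/\nu^2\le2t.$$

Lemma B.2, applied to the rows of $H$, shows that $\operatorname{trace}(A'\Sigma)$ has conditional variance at most $2\|\Sigma\|_F^2$. Split $A-I=(A-A')+(A'-\bar A)+(\bar A-I)$, and apply the Cauchy–Schwarz inequality to the outer terms. This gives

$$\operatorname{trace}((A-I)\Sigma)=O_P(\sqrt t)\,\|\Sigma\|_F.$$

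Another application of Lemma B.2 yields $\|E_1\|_2^2-\|E_1\|_A^2=O_P(\sqrt t)\|\Sigma\|_F$. On the event $\|\Sigma\|_F\le f_n$ this is $o_P(n)$.

*Large covariances.* Given $A$ and $\Sigma$, the quantity $\|E_1\|_A^2-n\bar h$ is a quadratic polynomial in Gaussian variables, with variance at least $2\lambda_{\min}(A)^2\|\Sigma\|_F^2$. On the event $\|\Sigma\|_F>f_n$, Lemma B.3 bounds the conditional probability that its modulus is at most $a_n$ by a constant times $(a_n/(\lambda_{\min}(A)f_n))^{1/2}$. This tends to zero in probability. ∎

### 3.3. Budgets proportional to $n$

We strengthen (1.1) in two modest ways.

- **(C1)** For $0\le j\le2m+2$, the ratio $\|E_1\|_{A^j}/\|E_0\|_{A^j}$ tends to one in probability.
- **(C2)** $\sup_{a}\big|\mathbb P(\|E_1\|_A\le a)-\mathbb P(\|E_0\|_A\le a)\big|\to0$.

By Lemma 3.1, both conditions follow from $\delta$-calibration with $k=1$ and $\delta\to0$. The quantity in (C2) is the square root of the $S$-statistic from [16].

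**Theorem 3.4.** *In the setting of this section, (C1) and (C2) imply $\liminf q/n\ge1$. Conversely, some solver with budget $q=n$ satisfies (C1) and (C2).*

*Proof.* With $n$ products the solver knows $A$ and can return $\Sigma=A^{-s}p(A)^2$. Lemma 3.1 then gives (C1) and (C2).

For the lower bound, we show that the two conditions force essentially this covariance, and then that fewer products cannot approximate it. Suppose that $t\le(1-\gamma)n$ along a subsequence, for some $\gamma>0$. Put

$$C\equiv A^{1/2}\Sigma A^{1/2},\qquad Y_n\equiv\|C\|_F^2/n.$$

Pass to a further subsequence along which $Y_n\Rightarrow Y$ in the compact space $[0,\infty]$.

*Condition (C2) bounds the size of $C$.* Let $c_i$ be the eigenvalues of $C$. For $\tau\ne0$,

$$\Big|\mathbb E\big[\exp(\mathrm i\tau\|E_1\|_A^2/\sqrt n)\ \big|\ A,\Sigma\big]\Big|=\prod_i\Big(1+\frac{4\tau^2c_i^2}{n}\Big)^{-1/4}\le(1+4\tau^2Y_n)^{-1/4}.$$

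By (C2) and Lemma 3.1, the modulus of the unconditional expectation tends to $\exp(-v\tau^2)$. Therefore

$$\mathbb E\left[\frac{1-(1+4\tau^2Y)^{-1/4}}{\tau^2}\right]\le\frac{1-\exp(-v\tau^2)}{\tau^2}\le v.$$

As $\tau\to0$, Fatou's lemma gives $\mathbb EY\le v$. In particular $Y_n=O_P(1)$.

*Condition (C1) determines $C$.* The polynomial $\lambda h(\lambda)$ has degree at most $2m+2$. Hence (C1) and Lemma 3.1 imply $E_1^TAh(A)E_1/n\to v$ in probability. Given $A$ and $\Sigma$, this quadratic form has mean $\operatorname{trace}(h(A)C)/n$ and variance at most $2\|h(A)\|_2^2Y_n/n$. Thus $\operatorname{trace}(h(A)C)/n\to v$ in probability. Since also $\|h(A)\|_F^2/n\to v$,

$$\frac1n\|C-h(A)\|_F^2=Y_n-v+o_P(1)\Rightarrow Y-v.$$

The limit is nonnegative and its mean is at most zero, so it vanishes. From $\Sigma A-h(A)=A^{-1/2}(C-h(A))A^{1/2}$ we conclude

$$R\equiv\frac1n\|\Sigma A-h(A)\|_F^2\to0\quad\text{in probability}. \tag{3.1}$$

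*The unexplored block contradicts (3.1).* Let $D\equiv2m+1-s\ge2$ be the degree of $h$, and $\alpha\ne0$ its leading coefficient. Condition on $\mathcal F$ from Lemma 3.2. The entries of $V^T(h(A)-\Sigma A)V$ are polynomials of degree at most $2D$ in the entries of $H$. Since $\Sigma A$ has degree at most two in $H$, the part of degree $2D$ equals $\alpha(H^TH)^D$.

Take distinct column indices $i_0,\dots,i_D$ and distinct row indices $r_1,\dots,r_D$. The monomial

$$\prod_{l=1}^D H_{r_l,i_{l-1}}H_{r_l,i_l}$$

occurs with coefficient one in entry $(i_0,i_D)$ of $(H^TH)^D$. It describes a path from $i_0$ to $i_D$, so different choices of the other indices give different monomials. Its second moment is $\nu^{-2D}$. As a product of $2D$ distinct centred Gaussians, it is orthogonal to every other monomial of degree at most $2D$.

There are at least $(n-t-D)^{2D+1}$ choices of indices. Bessel's inequality, summed over the entries, gives

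$$\mathbb E[R\mid\mathcal F]\ge\frac{\alpha^2(n-t-D)^{2D+1}}{n\,\nu^{2D}}\ge\alpha^2\gamma^{2D+1}\rho^{4D}-o(1).$$

Finally, $R$ is a polynomial of degree at most $4D$ in $H$. Lemma B.3 therefore supplies a constant $c>0$ with $\mathbb P(R>c)\ge1/2$ for all large $n$. This contradicts (3.1). ∎

**Remark 3.5.** Condition (C1) alone is cheap under the identity prior. Draw independent $W_i\sim\mathcal N(0,I)$ and set $\Sigma=\frac1l\sum_{i=1}^lp(A)W_iW_i^Tp(A)$, so that $q=(l+1)m$. Given $A$, the sampled error is distributed like $(\chi_l^2/l)^{1/2}p(A)W_1$ with an independent $\chi^2_l$. If $l\to\infty$ and $l\le n$, then (C1) holds and $\|E_1\|_A^2-n\bar h=O_P(n/\sqrt l)$. Thus the scale $n/\sqrt t$ in Theorem 3.3 is attained.

## 4. Posteriors with arbitrary centres

We now drop the requirements of a CG centre and a Gaussian posterior. We present two calibrated solvers (section 4.1), prove a lower bound for all solvers (section 4.2), and deduce the optimal delay (section 4.3).

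Let $0<\delta\le1/8$ and $\varepsilon>0$. An *$(\varepsilon,\delta)$-solver* is one that, for every symmetric $A\in\mathbb R^{n\times n}$ with spectrum in $[1,\kappa]$, is $\delta$-calibrated and satisfies

$$\mathbb E\|E_0\|_A^2\le\varepsilon^2\,\mathbb E\|X_*\|_A^2=\varepsilon^2\operatorname{trace}(A^{1-s}).$$

The solver knows $\kappa$.

### 4.1. Two calibrated solvers

The first solver hides the error of the Chebyshev iteration under isotropic noise. A randomized centre appears in [19], and the noise argument is that of the Gaussian mechanism in differential privacy [9]. The second solver is a probabilistic iterative method in the sense of [5, 11].

**Theorem 4.1.** *Let $q\ge0$ and $t=q+1$.*

1. *Under either prior, some solver with budget $q$ and an explicit posterior $\mathcal N(\hat x,\sigma^2I)$ is an $(\varepsilon,\delta)$-solver for every $k$, with $\varepsilon=2\kappa^{s/2}\delta^{-1/2}n^{1/4}\rho^t$.*
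2. *Under the identity prior, some $0$-calibrated solver with budget $q$ and $k$ samples attains $\varepsilon=2\rho^{\lfloor t/(k+1)\rfloor}$.*

*Proof.* The polynomial $\pi_l(\lambda)\equiv\mathsf T_l\big(\frac{\kappa+1-2\lambda}{\kappa-1}\big)/\mathsf T_l\big(\frac{\kappa+1}{\kappa-1}\big)$ satisfies $\pi_l(0)=1$ and $|\pi_l|\le2\rho^l$ on $[1,\kappa]$. The Chebyshev iterate $y_l\equiv X_*-\pi_l(A)X_*$ is computed from $b$ with $l-1$ products if $l\ge1$, and $y_0=0$. Let $W_0,\dots,W_k$ be independent $\mathcal N(0,I)$ vectors.

*Part 1.* Set $\sigma^2=3\sqrt n\rho^{2t}/\delta$, $\hat x=y_t-\sigma W_0$ and $E_j=\sigma W_j$ for $j\ge1$. Then $E_0\sim\mathcal N(0,\sigma^2I+K)$, where $K=\pi_t(A)^2A^{-s}$ and $\|K\|_F\le4\sqrt n\rho^{2t}$.

Let $z_i\ge0$ be the eigenvalues of $K/\sigma^2$. The Kullback–Leibler divergence of the distribution of $E_0$ from $\mathcal N(0,\sigma^2I)$ is $\frac12\sum(z_i-\ln(1+z_i))\le\frac14\sum z_i^2$. Pinsker's inequality bounds the total variation distance by $\|K\|_F/(\sqrt8\sigma^2)\le\delta/2$. So $(E_0,\dots,E_k)$ is within $\delta/2$ of an exchangeable family, and the solver is $\delta$-calibrated. Its squared relative error is at most $4\rho^{2t}+\kappa^s\sigma^2\le\varepsilon^2$.

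*Part 2.* With $l=\lfloor t/(k+1)\rfloor$, set $\hat x=y_l$ and $E_j=\pi_l(A)W_j$ for $j\ge1$. This takes at most $q$ products, and $E_0,\dots,E_k$ are independent and identically distributed. ∎

### 4.2. A lower bound for all solvers

No solver is much better than the better of these two.

**Theorem 4.2.** *Consider an $(\varepsilon,\delta)$-solver with budget $q=t-1$ and $k\ge1$ samples, in dimension $n\ge1156\,\kappa^2t^4/\delta$. Set*

$$L\equiv66\,\kappa\,t^{5/2}\delta^{-3/4},\qquad g\equiv\big\lceil(1-4\delta)(\min\{k,t\}+1)\big\rceil.$$

*Under the inverse prior, $\varepsilon\ge n^{1/4}\rho^t/L$. Under the identity prior,*

$$\varepsilon\ge\min\Big\{n^{1/4}\rho^t/L,\ \ \sqrt{\delta/8}\;\rho^{t/g}\Big\}.$$

*Intuition.* Within a large eigenspace, the Gram matrix of the errors equals a polynomial in the eigenvalue, up to relative fluctuations of order $n^{-1/2}$. If $\varepsilon$ is much smaller than $n^{1/4}\rho^t$, a test can extrapolate this polynomial to the eigenvalue zero. There the solver cannot have reduced the true error. Each sample must imitate this behaviour in its own direction, and a determinant shows that the degrees required for doing so add up.

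The proof relies on two lemmas. The first refines the reduction to block Krylov spaces from [4, 8], in the form given by Shamir [17, Lemma 4]. The refinement is the bound on minors of every order, a count of the kind used for the McMillan degree in systems theory.

**Lemma 4.3.** *Let $A=Q\Lambda Q^T$, where $\Lambda$ is a fixed positive diagonal matrix and $Q$ is a Haar orthogonal matrix. Let $J=t+k+1$. The run of a solver with budget $q$ can be coupled with independent $Z_0,\dots,Z_{J-1}\sim\mathcal N(0,I)$ so that almost surely*

$$Q^TE_j=P_{0j}(\Lambda)\Lambda^{-s/2}Z_0+\sum_{l=1}^{J-1}P_{lj}(\Lambda)Z_l,\qquad0\le j\le k.$$

*Here $P(\lambda)$ is a $J\times(k+1)$ matrix of real polynomials, depending on the outcome, such that*

1. *row $0$ of $P(0)$ is $(1,0,\dots,0)$;*
2. *the entries outside row $0$ have degree at most $t-1$;*
3. *every minor of $P$, of any order, has degree at most $t$.*

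*Proof.* See Appendix A. ∎

For the second lemma, put $N\equiv2t$ and define nodes and weights

$$\lambda_i\equiv\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{i\pi}N,\qquad \omega_i\equiv\frac{u_i/\lambda_i}{\sum_lu_l/\lambda_l},\qquad0\le i\le N, \tag{4.1}$$

where $u_0=u_N=1/(2N)$ and $u_i=1/N$ otherwise. Note that $\omega_i\ge1/(4t\kappa)$.

**Lemma 4.4.** *Let $M(\lambda)$ be a $g\times g$ matrix polynomial that is symmetric positive semi-definite for all real $\lambda$. If its entries and its determinant have degree at most $2t$, then*

$$(\det M(0))^{1/g}\le\rho^{-2t/g}\sum_{i=0}^N\omega_i\,\frac{\operatorname{trace}M(\lambda_i)}g.$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 4.2.* Discarding samples preserves calibration, so we may assume $k\le t$. Suppose that

$$\varepsilon<n^{1/4}\rho^t/L. \tag{4.2}$$

We derive a contradiction for $s=1$, and the second bound for $s=0$.

*The matrix.* Put $n_i^\circ\equiv n\,\omega_i\lambda_i^{s-1}/\sum_l\omega_l\lambda_l^{s-1}$, which is at least $n/(4t\kappa^2)\ge1$. Let $n_i=\lfloor n_i^\circ\rfloor$ for $i\ge1$, and $n_0=n-\sum_{i\ge1}n_i$. Take $A$ as in Lemma 4.3, where $\Lambda$ has the eigenvalue $\lambda_i$ with multiplicity $n_i$.

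We have $n_i\ge n_i^\circ/2$. Rounding only moves multiplicity to the smallest eigenvalue, so $\operatorname{trace}(A^{1-s})\le\sum_in_i^\circ\lambda_i^{1-s}$. Hence

$$n_i\ge\frac n{8t\kappa^2},\qquad n_i\lambda_i^{1-s}\ge\frac{\omega_i}2\operatorname{trace}(A^{1-s}). \tag{4.3}$$

*Gram matrices.* Let $\Pi_i$ be the spectral projector of $A$ for $\lambda_i$, and $\mathbf E\equiv[E_0\ \cdots\ E_k]$. Define

$$\widehat M_i\equiv\frac{\lambda_i^s}{n_i}\mathbf E^T\Pi_i\mathbf E,\qquad M(\lambda)\equiv P(\lambda)^T\operatorname{diag}(1,\lambda^s,\dots,\lambda^s)\,P(\lambda).$$

By Lemma 4.3, the entries of $M$ have degree at most $2t$, and

$$M(0)\succeq e_0e_0^T,\qquad\text{with equality if }s=1. \tag{4.4}$$

Let $Z^{(i)}\in\mathbb R^{n_i\times J}$ consist of the rows of $[Z_0\ \cdots\ Z_{J-1}]$ that belong to $\lambda_i$, and put $S_i\equiv(Z^{(i)})^TZ^{(i)}/n_i$. Then $\mathbb E\|S_i-I\|_F^2=J(J+1)/n_i\le12t^2/n_i$. Define the event

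$$\mathcal G\equiv\{\|S_i-I\|_2\le\eta\text{ for all }i\},\qquad\eta\equiv\frac{17\kappa t^2}{\sqrt{\delta n}}\le\frac12.$$

There are at most $3t$ nodes. Markov's inequality and (4.3) give $\mathbb P(\mathcal G^c)\le288\kappa^2t^4/(n\eta^2)\le\delta$.

With $F_i\equiv\operatorname{diag}(1,\lambda_i^{s/2},\dots,\lambda_i^{s/2})P(\lambda_i)$ we have $\widehat M_i=F_i^TS_iF_i$ and $M(\lambda_i)=F_i^TF_i$. Thus on $\mathcal G$, however $P$ depends on the outcome,

$$(1-\eta)M(\lambda_i)\preceq\widehat M_i\preceq(1+\eta)M(\lambda_i). \tag{4.5}$$

*Extrapolation to zero.* Call an index $j$ *small* if $\|E_j\|_A^2\le\varepsilon^2\operatorname{trace}(A^{1-s})/\delta$, and let $\mathcal I$ be the set of small indices. Since $\|E_j\|_A^2=\sum_in_i\lambda_i^{1-s}(\widehat M_i)_{jj}$, the bounds (4.3) and (4.5) imply on $\mathcal G$ that

$$\sum_i\omega_iM_{jj}(\lambda_i)\le4\varepsilon^2/\delta,\qquad j\in\mathcal I. \tag{4.6}$$

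With $|\mathcal I|\le2t$ and $\omega_i\ge1/(4t\kappa)$, this gives $\|M(\lambda_i)_{\mathcal I}\|_2\le32\kappa t^2\varepsilon^2/\delta$.

Let $\ell_i$ be the value at zero of the $i$th Lagrange basis polynomial for the nodes (4.1), so that $M(0)=\sum_i\ell_iM(\lambda_i)$. The $\ell_i$ alternate in sign. Interpolation of the Chebyshev polynomial therefore gives $\sum_i|\ell_i|=\mathsf T_N\big(\frac{\kappa+1}{\kappa-1}\big)\le\rho^{-2t}$. On $\mathcal G$, the matrix $\widehat M\equiv\sum_i\ell_i\widehat M_i$ consequently satisfies

$$\big\|(\widehat M-M(0))_{\mathcal I}\big\|_2\le\Delta\equiv\frac{32\,\eta\,\kappa t^2\varepsilon^2}{\delta\rho^{2t}}<\frac{544}{4356\,t}<\frac1{8t}, \tag{4.7}$$

where we used (4.2).

*Calibration.* Call $j$ *good* if $j\in\mathcal I$ and $(\widehat M+\Delta I-e_je_j^T)_{\mathcal I}\succeq0$. This property depends only on $A$ and $\mathbf E$. Moreover, $j$ is good for $\mathbf E$ exactly when $0$ is good after $E_0$ and $E_j$ are interchanged.

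By Markov's inequality, $0$ is small with probability at least $1-\delta$. If $0$ is small and $\mathcal G$ occurs, then $0$ is good by (4.4) and (4.7). So $0$ is good with probability at least $1-2\delta$. Calibration for each $A$, averaged over $Q$, shows that every $j$ is good with probability at least $1-3\delta$. Hence

$$\mathbb P(j\text{ is good and }\mathcal G\text{ occurs})\ge1-4\delta>0,\qquad0\le j\le k. \tag{4.8}$$

*Inverse prior.* Take an outcome in $\mathcal G$ for which $1$ is good. Then (4.4) and (4.7) give the contradiction

$$1\le\widehat M_{11}+\Delta\le M_{11}(0)+2\Delta=2\Delta<1.$$

*Identity prior.* Summing (4.8) over $j$ shows that some outcome in $\mathcal G$ has a set $\mathcal J$ of $g$ good indices. By (4.7), the matrix $B\equiv M(0)_{\mathcal J}+2\Delta I$ satisfies $B\succeq(e_je_j^T)_{\mathcal J}$ for each $j\in\mathcal J$.

Averaging these inequalities gives $B\succeq I/g$. Each of them also gives $(B^{-1})_{jj}\le1$, so $\det B\ge1$ by Hadamard's inequality. Since $g\le2t$, we have $2\Delta\le1/(2g)$, and thus $M(0)_{\mathcal J}\succeq B/2$.

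By the Cauchy–Binet formula, $\det M(\lambda)_{\mathcal J}$ is a sum of squares of minors of $P$. By Lemma 4.3 its degree is at most $2t$. Lemma 4.4 and (4.6) now yield

$$\frac12\le(\det M(0)_{\mathcal J})^{1/g}\le\rho^{-2t/g}\,\frac{4\varepsilon^2}\delta,$$

that is, $\varepsilon\ge\sqrt{\delta/8}\,\rho^{t/g}$. ∎

### 4.3. The optimal delay

We express Theorems 4.1 and 4.2 in terms of $m_\varepsilon$ and $d_n$ from (1.2).

**Corollary 4.5.** *Fix $\kappa>1$ and $0<\delta\le1/8$, and let $n\to\infty$. Let $k\ge1$ and $\varepsilon<\rho^2\sqrt{\delta/8}$ depend on $n$ in any way such that $\ln(1/\varepsilon)=n^{o(1)}$. Denote by $q_*$ the least budget of an $(\varepsilon,\delta)$-solver.*

1. *Under the inverse prior, $q_*=m_\varepsilon+(1+o(1))d_n$, even for $k=1$.*
2. *Under the identity prior, with $k_\delta\equiv\lceil(1-4\delta)(k+1)\rceil$ and $c\equiv\ln\sqrt{8/\delta}\,/\ln(1/\rho)$,*
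$$\min\{k_\delta(m_\varepsilon-c),\ m_\varepsilon+(1-o(1))d_n\}\le q_*+1\le\min\{(k+1)(m_\varepsilon+c+1),\ m_\varepsilon+d_n+O(1)\}.$$
3. *Under either prior, the least budget of an $(\varepsilon,\delta)$-solver whose explicit posterior is $\delta$-calibrated for every $k$ is $m_\varepsilon+(1+o(1))d_n$.*

*Proof.* The upper bounds follow from Theorem 4.1. They show that the optimal $t$ is $n^{o(1)}$. So Theorem 4.2 applies for large $n$, and $\ln L=o(\ln n)$.

The inequality $\varepsilon\ge n^{1/4}\rho^t/L$ gives $t\ge m_\varepsilon+(1-o(1))d_n$. The inequality $\varepsilon\ge\sqrt{\delta/8}\rho^{t/g}$ gives $t/g\ge m_\varepsilon-c>2$. This is impossible for $k\ge t$, since then $g\ge(t+1)/2$. Hence the second case requires $k<t$, and then $g=k_\delta$. For part 3, take $k=t$. ∎

If $\delta<1/(4(k+1))$, then $k_\delta=k+1$, and the bounds in part 2 agree to leading order as $\varepsilon\to0$. Each calibrated sample then costs as much as a solve, until the total reaches $m_\varepsilon+d_n$. Beyond that point further samples are free.

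## 5. Conclusion

In the matrix-vector model, and under the two priors considered, a calibrated solver cannot retain all three features of BayesCG under the Krylov prior. An explicit Gaussian posterior centred at a fixed CG iterate can require asymptotically $n$ products. An explicit posterior with a free centre requires a delay of $(1+o(1))d_n$, which the Chebyshev iteration with isotropic noise attains. These are statements about the distribution of the error vector. They do not preclude useful error estimates, or calibration of a few prescribed linear functionals.

*Future work.* Section 3 keeps $m$ and $\kappa$ fixed, and Theorem 4.2 needs $n$ to exceed a polynomial in $t$ and $\kappa$. We have not determined the cost outside these ranges, nor the optimal factor $L$.

## Appendix A. Proofs of Lemmas 3.1, 4.3 and 4.4

*Proof of Lemma 3.1.* Write $X_*=A^{-s/2}Z$, where $Z\sim\mathcal N(0,I)$ is independent of $A$.

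*Limits for $p(A)X_*$.* By Lemmas B.1 and B.2, the moments $Z^TA^jZ/n$ tend in probability to $\int\lambda^jd\mu$ for $j\ge-1$. For $j\ge0$ the error is $O_P(n^{-1/2})$. This gives the first limit.

Given $A$, the difference $Z^Th(A)Z-\operatorname{trace}h(A)$ is a weighted sum of independent centred $\chi_1^2$ variables. With probability tending to one the weights are bounded, and their mean square tends to $v$. Lyapunov's theorem and $\operatorname{trace}h(A)=n\bar h+O_P(1)$ give the second limit.

*Limits for $E_0$.* The CG error is $E_0=p_Z(A)X_*$, where $p_Z$ minimizes $Z^TA^{1-s}p_Z(A)^2Z$ under the same constraints as $p$. Its coefficients solve a linear system whose entries are the moments above with $j\ge0$, and whose limit is nonsingular. So the coefficients of $p_Z-p$ are $O_P(n^{-1/2})$, and the first limit carries over. The second one does too, because the $A$-orthogonality of $E_0$ to the Krylov space implies

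$$\|p(A)X_*\|_A^2-\|E_0\|_A^2=\|(p-p_Z)(A)X_*\|_A^2=O_P(1).$$

*Positivity of $\beta$.* Let $p_1$ be the polynomial $p$ for $s=1$, and $I_j\equiv\int\lambda^jp_1^2\,d\mu$. The substitution $\lambda=1-2\rho y+\rho^2$ turns $\lambda\,d\mu$ into $\frac2\pi\sqrt{1-y^2}\,dy$. Hence $p_1$ is a multiple of $\mathsf U_m(y)$. The $\mathsf U_j$ are orthonormal for this measure, with $1/\lambda=\sum_{j\ge0}\rho^j\mathsf U_j$ and $\mathsf U_m^2=\sum_{j=0}^m\mathsf U_{2j}$. It follows that

$$I_0/I_1=1+\rho^2+\dots+\rho^{2m}>1.$$

For $s=1$, the Cauchy–Schwarz inequality gives $\beta=I_{-1}-I_0\ge I_0^2/I_1-I_0>0$. For $s=0$, the minimality of $p_1$ and of $p$ gives $\beta=\int p^2d\mu-\int\lambda p^2d\mu\ge I_0-I_1>0$. ∎

*Proof of Lemma 4.3.* Fix the solver's random numbers, and pad the run to exactly $q$ products. Draw $Z_0$, and put $X_*=Q\Lambda^{-s/2}Z_0$. For a polynomial vector $w\in\mathbb R[\lambda]^J$ define

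$$\Psi(w)\equiv w_0(\Lambda)\Lambda^{-s/2}Z_0+\sum_{l\ge1}w_l(\Lambda)Z_l.$$

Then $Q^TX_*=\Psi(e_0)$ and $\Lambda\Psi(w)=\Psi(\lambda w)$.

*Gradual generation of $Q$.* Suppose that $Q^T$ has been revealed on a subspace $\mathcal V$, which is initially $\{0\}$. By invariance of the Haar measure, its restriction to $\mathcal V^\perp$ is a uniformly random isometry onto $(Q^T\mathcal V)^\perp$. Two kinds of steps preserve this property.

- A *forward step* reveals $Q^Ty$ for a vector $y$ determined by the past. Draw a new $Z_l$. If $y$ has a nonzero component in $\mathcal V^\perp$, let the projection of $Z_l$ onto $(Q^T\mathcal V)^\perp$ be the direction of the image of that component. This direction is uniform, as required. In either case $Q^Ty\in Q^T\mathcal V+\operatorname{span}\{Z_l\}$.
- A *backward step* uses independent randomness to reveal $Q\tilde y$ for a vector $\tilde y$ determined by the past. It adds $\tilde y$ to $Q^T\mathcal V$.

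A backward step for $\Psi(\lambda e_0)$ produces $b$. A product $Ay$ consists of a forward step for $y$ and a backward step for $\Lambda Q^Ty$. Finally, take a forward step for each of the $k+1$ outputs, and complete $Q$. This uses $q+k+1=J-1$ new independent Gaussian vectors.

*Polynomial spaces.* Let $\mathcal P_0$ be the real vector space of constant vectors. Put $w^{(0)}=e_0$, and define

$$\mathcal P_{i+1}\equiv\mathcal P_i+\operatorname{span}\{\lambda w^{(i)}\},\qquad\mathcal P_i^\circ\equiv\{w\in\mathcal P_i:w_0(0)=0\},$$

with $w^{(i)}$ for $i\ge1$ chosen as follows. Assume that $Q^T\mathcal V\subset\Psi(\mathcal P_i^\circ)$ before the $i$th product, which is true for $i=1$. Since $Z_l=\Psi(e_l)$ for $l\ge1$, the input $y$ of that product satisfies $Q^Ty=\Psi(w^{(i)})$ for some $w^{(i)}\in\mathcal P_i^\circ$. The backward step adds $\Psi(\lambda w^{(i)})$, so the inclusion holds for $i+1$.

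After multiplication by $Q^T$, all outputs thus lie in $\Psi(\mathcal P_t^\circ)$. We can therefore choose column $0$ of $P$ in $e_0+\mathcal P_t^\circ$, and the other columns in $\mathcal P_t^\circ$. This proves the representation and part 1. Part 2 holds because the entries outside row $0$ are constant in $\mathcal P_1$, and each later step raises degrees by at most one.

*Minors.* We show by induction that matrices with columns in $\mathcal P_i$ have minors of degree at most $i$. This is clear for $i=0$. A matrix with columns in $\mathcal P_{i+1}$ has the form $P'+\lambda w^{(i)}a^T$, where $a$ is a constant vector and $P'$ has columns in $\mathcal P_i$.

Expand a minor by multilinearity in its columns. Terms containing $w^{(i)}$ twice vanish. Every other term is a constant times a minor with columns in $\mathcal P_i$, multiplied by $1$ or $\lambda$. Its degree is at most $i+1$. ∎

*Proof of Lemma 4.4.* Put $f\equiv\operatorname{trace}(M)/g$ and $\bar f\equiv\sum_i\omega_if(\lambda_i)$. The arithmetic-geometric mean inequality gives $(\det M)^{1/g}\le f$ on the real line. We may therefore assume $\bar f<f(0)$ and $\det M(0)>0$.

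*Growth of the determinant.* We use the classical Bernstein–Walsh argument. The map $\lambda(\zeta)\equiv\frac{\kappa+1}2-\frac{\kappa-1}4(\zeta+\zeta^{-1})$ sends $\rho$ to zero and the unit circle onto $[1,\kappa]$. The Poisson kernel at $\rho$ is

$$\sum_{j\in\mathbb Z}\rho^{|j|}e^{\mathrm ij\varphi}=\frac{1-\rho^2}{1-2\rho\cos\varphi+\rho^2}=\frac{\sqrt\kappa}{\lambda(e^{\mathrm i\varphi})}.$$

Let $\omega$ be the probability measure that this kernel induces on $[1,\kappa]$. The function $\zeta^{2t}\det M(\lambda(\zeta))$ is a polynomial in $\zeta$, so the logarithm of its modulus is subharmonic. Together with Jensen's inequality, this gives

$$\ln\big(\rho^{2t}\det M(0)\big)\le\int\ln\det M\,d\omega\le g\ln\int f\,d\omega.$$

*Quadrature.* It remains to show $\int f\,d\omega\le\bar f$. The $u_i$ are the weights of the trapezoidal rule with $2N$ points on the unit circle. This rule is exact for $(f(\lambda)-f(0))/\lambda$, a polynomial of degree less than $N$. Hence

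$$\int f\,d\omega-f(0)=\theta\,(\bar f-f(0)),\qquad\theta\equiv\sum_iu_i\frac{\sqrt\kappa}{\lambda_i}=\sum_{j\in\mathbb Z}\rho^{2N|j|}\ge1.$$

Since $\bar f-f(0)<0$, the claim follows. ∎

## Appendix B. Auxiliary results

**Lemma B.1** ([1, Chapters 3, 5 and 9]). *For the Wishart matrices in section 3, the extreme eigenvalues tend in probability to $\lambda_\pm=(1\pm\rho)^2$. The spectral distribution tends weakly, in probability, to*

$$d\mu=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\rho^2\lambda}\,d\lambda,\qquad\lambda_-\le\lambda\le\lambda_+.$$

*For each integer $j\ge0$, we have $\operatorname{trace}(A^j)=n\int\lambda^jd\mu+O_P(1)$.*

**Lemma B.2** (see [15, Appendix B]). *If $X\sim\mathcal N(0,\Sigma)$ and $B$ is symmetric, then $X^TBX$ has mean $\operatorname{trace}(B\Sigma)$ and variance $2\operatorname{trace}((B\Sigma)^2)\le2\|B\|_2^2\|\Sigma\|_F^2$.*

**Lemma B.3** ([3, Theorem 8]). *There is an absolute constant $K_0$ such that every nonzero polynomial $\phi$ of degree at most $l$ in independent Gaussian variables satisfies*

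$$\mathbb P\big(|\phi|\le a\,(\mathbb E\phi^2)^{1/2}\big)\le K_0\,l\,a^{1/l},\qquad a>0.$$
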